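# Sharp Error Estimates for an Approximation Scheme for Uncertain Minimax Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the expected maximum in time of a convex cost along a linear system with random data, with controls in a compact convex subset of $\mathbb R^m$. Aragone, Gianatti, Lotito and Parente approximated this problem using $M$ independent scenarios and $N$ Euler steps, and proved convergence without a rate. We determine the worst-case error of their scheme. Besides their hypotheses, suppose that the gradient bound of the cost, multiplied by one plus the time variation of the coefficients, belongs to $L^p$, where $1<p\le\infty$. Then the expected suboptimality of the discrete minimizers is at most a constant times

$$\frac1N+\frac1{\sqrt M}+\Big(\frac mM\Big)^{1-1/p}\sqrt{\min\{p,\ 1+\log_2N,\ 1+\log_2^+(M/m)\}}.$$

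The constant depends only on the horizon, on Euclidean bounds for the data and on that $L^p$ norm. Whenever this expression is at most one, we construct a problem, of suitable state dimension, in which no choice of minimizer has an error of smaller order. For $p=\infty$, the worst-case number of scenarios needed for accuracy $\varepsilon$ is therefore of order $\varepsilon^{-2}+m\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, whereas the usual covering argument gives $m\varepsilon^{-2}$. Without the moment condition, we prove convergence along every sequence of time steps tending to zero.

**Keywords** Minimax control problems · Uncertain control problems · Sample average approximation · Error estimates · Lower bounds

**Mathematics Subject Classification (2020)** 49K35 · 49M25 · 90C15

## 1 Introduction

This paper concerns the accuracy of a numerical scheme for uncertain minimax optimal control. A single open-loop control, with values in a compact convex set $U\subset\mathbb R^m$, drives a linear system whose coefficients and initial state are random. The cost $J$ is the expectation of the largest value that a convex function of the state takes on $[0,T]$. Our purpose is to find the exact worst-case order of the error made when the expectation is replaced by an average over $M$ scenarios and the dynamics by $N$ Euler steps.

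The scheme is due to Aragone, Gianatti, Lotito and Parente [1], who built on the sample average approach of [12]. Their main convergence result, [1, Theorem 17], states that there is a sequence of step sizes for which the accumulation points of the discrete minimizers are optimal. It gives neither the sequence nor a rate. The absence of an error estimate is pointed out in [1, Remark 18], where the order $N^{-1/2}$ is mentioned for the time discretization alone.

Quantitative results have been obtained along two lines. The first deals with control-affine systems, possibly nonlinear, with integral or terminal costs. Melnikov and Milz [11] prove Monte Carlo rates for problems with a strongly convex regularization. Aronna, Machado and Sierra Fonseca [2] obtain rates and limit distributions in the presence of a Tikhonov term. Javeed and Milz [9] prove a limit theorem for optimal values without regularization, using the Lipschitz dependence of the state on the primitive of the control. These works estimate the sampling error uniformly over a set of controls by means of covering numbers. The primitives of our controls have entropy of order $m/s$ at scale $s$. Hence this method leads to the order $\sqrt{m/M}$, that is, to $m\varepsilon^{-2}$ scenarios for accuracy $\varepsilon$.

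The second line exploits convexity in finite dimension. Carmon, Livni and Yehudayoff [4] consider bounded Lipschitz convex losses on the unit ball of $\mathbb R^d$. They show that a sample of size $O(d\varepsilon^{-1}\log(1/\varepsilon)+\varepsilon^{-2})$ makes every empirical minimizer $O(\varepsilon)$-optimal, which nearly matches a lower bound of Feldman [8]. The discrete control problem, however, has dimension $d=mN$, and $N$ must be of order $1/\varepsilon$. A bound of this form thus asks again for at least $m\varepsilon^{-2}$ scenarios.

We show that the dimension $mN$ can essentially be replaced by $m$. For $p\in(1,\infty]$ put $\theta:=1-1/p$ and

$$\kappa:=\min\{p,\ 1+\log_2N,\ 1+\log_2^+(M/m)\},\qquad \rho:=\min\Big\{1,\ \frac1N+\frac1{\sqrt M}+\Big(\frac mM\Big)^{\theta}\sqrt\kappa\Big\},\tag{1}$$

where $\log_2^+:=\max\{\log_2,0\}$. Under the hypotheses of [1] and the moment condition (A.3) of order $p$, the expected suboptimality of the discrete minimizers is $O(\rho)$ (Theorem 12). The constant is independent of $m$, $M$, $N$ and the state dimension, once the Euclidean bounds on the data and the moment are fixed. Conversely, for all $m,M,N,p$ there is a problem with normalized data in which even the best discrete minimizer has expected error at least a fixed multiple of $\rho$ (Theorem 18). So for fixed finite $p$, refining the grid does not change the worst-case order of the sampling error. For $p=\infty$ it multiplies the term $m/M$ by exactly the square root of a logarithm.

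Several ingredients come from earlier work.

- The metric on primitives is used in [9], and first order accuracy of Euler's method for convex problems is classical (see [7]).
- Splitting the cost into a linear part and a nonnegative Bregman remainder is the idea of [4].
- Lemma 4 is an elementary version of the square function estimate of Jones [10], and Lemma 5 is a tree encoding in the spirit of [6].
- The lower bound starts from Feldman's construction [8]. Encoding the sample in the decision variable appears in [13], and examples in linear dimension where all empirical minimizers fail appear in [3].

The new steps are a one-sided sampling inequality in which each control is encoded at all scales according to its own oscillation, and a multiscale example that matches it.

Section 2 collects the tools. Section 3 describes the problem and its approximations. Convergence and the error estimate are proved in Section 4, and the lower bounds in Section 5.

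## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the induced operator norm. Let $(\Omega,\mathcal A,\mathbb P)$ be a complete probability space, with expectation $\mathbb E^{\mathbb P}$ and norms $\|\cdot\|_p$. Let $\omega_1,\omega_2,\dots$ be independent with law $\mathbb P$. We write $\mathbb E_MY:=\frac1M\sum_{i=1}^MY(\omega_i)$, and we use $\mathbf P$ and $\mathbf E$ for probability and expectation with respect to the sample. The symbol $c_0$ denotes absolute constants, which may change from line to line.

The first result combines the first order optimality condition with the interchange of subdifferential and integral [5, Theorem 2.7.2].

**Theorem 1** *Let $\mathcal B$ be an open convex subset of a separable Hilbert space $\mathcal H$. Let $F:\mathcal B\times\Omega\to\mathbb R$ be integrable in $\omega$, and convex and Lipschitz in $u$ with an integrable Lipschitz constant. Suppose that $u^*$ minimizes $\mathbb E^{\mathbb P}F(u,\cdot)$ over a convex set $\mathcal K\subset\mathcal B$. Then there is an integrable $g:\Omega\to\mathcal H$ such that $g(\omega)\in\partial_uF(u^*,\omega)$ almost surely and $\langle\mathbb E^{\mathbb P}g,u-u^*\rangle\ge0$ for all $u\in\mathcal K$.*

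The next estimate is standard.

**Lemma 2** *If $Y\in L^p(\Omega;\mathcal H)$ with $p\in(1,\infty]$, then $\mathbf E\|\mathbb E_MY-\mathbb E^{\mathbb P}Y\|\le3\|Y\|_pM^{-\min\{1/2,\theta\}}$.*

*Proof* For $p\ge2$, compute the second moment. For $p<2$ and $Y\neq0$, split $Y$ according to whether $\|Y\|\le R:=\|Y\|_pM^{1/p}$. The bounded part contributes at most $(\|Y\|_p^pR^{2-p}/M)^{1/2}=\|Y\|_pM^{-\theta}$. The other part contributes at most $2\|Y\|_p^pR^{1-p}=2\|Y\|_pM^{-\theta}$. □

Let $\mathcal W$ be the set of $1$-Lipschitz maps $w:[0,1]\to\mathbb R^m$ with $w(0)=0$. Let $\mathcal D_j$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-j}$.

**Definition 3** For $w\in\mathcal W$, let $w_j$ be its piecewise affine interpolant at the multiples of $2^{-j}$. For $I\in\mathcal D_j$ and $s>0$, set

$$\beta_I:=\max_I|w-w_j|,\qquad b_j:=\sum_{I\in\mathcal D_j}\beta_I,\qquad E_j(w,s):=\sum_{I\in\mathcal D_j,\ \beta_I>s}\log\Big(7+\frac{2\beta_I}s\Big).$$

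**Lemma 4** *For every $w\in\mathcal W$ we have $\beta_I\le|I|$ and $\sum_{j\ge0}b_j^2\le4$.*

*Proof* The map $w-w_j$ is $2$-Lipschitz and vanishes at both ends of $I\in\mathcal D_j$. This gives the first claim.

The derivative $\dot w_i$ is the orthogonal projection of $\dot w$ onto the step functions associated with $\mathcal D_i$. Hence the functions $d_i:=\dot w_{i+1}-\dot w_i$ are orthogonal and $\sum_i\|d_i\|_{L^2}^2\le1$. On $I'\in\mathcal D_i$, the function $w_{i+1}-w_i$ vanishes at both ends, so it is bounded by $\frac12\int_{I'}|d_i|\le\frac122^{-i/2}\|d_i\|_{L^2(I')}$. Since $w-w_j=\sum_{i\ge j}(w_{i+1}-w_i)$, the Cauchy–Schwarz inequality gives

$$b_j\le\frac12\sum_{i\ge j}2^{-i/2}\sum_{I\in\mathcal D_j}\|d_i\|_{L^2(I)}\le\frac12\sum_{i\ge j}2^{-(i-j)/2}\|d_i\|_{L^2}.$$

We conclude by Young's convolution inequality, because $\frac12\sum_{i\ge0}2^{-i/2}\le2$. □

**Lemma 5** *For each $s>0$ there are a countable set $\mathcal Q_s$, continuous maps $z_\gamma:[0,1]\to\mathbb R^m$ and numbers $k(\gamma)\ge1$, for $\gamma\in\mathcal Q_s$, such that $\sum_\gamma e^{-k(\gamma)}\le1$ and the following holds. For every $w\in\mathcal W$, some $\gamma\in\mathcal Q_s$ satisfies*

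$$\|w-z_\gamma\|_\infty\le2s,\qquad k(\gamma)\le3m\Big(\log\Big(5+\frac2s\Big)+\sum_{j\ge0}E_j(w,s)\Big).\tag{2}$$

*Proof* Let $\mathcal Z$ be a maximal $s$-separated subset of $\mathbb R^m$. By comparing volumes, a ball of radius $Rs$ contains at most $(2R+1)^m$ of its points. Therefore, for every $a\in\mathbb R^m$,

$$\sum_{z\in\mathcal Z}\Big(3+\frac{2|z-a|}s\Big)^{-3m}\le\sum_{i\ge0}(2i+3)^{-2m}\le\frac14.\tag{3}$$

A *tree* is a finite, possibly empty, set $\mathcal T$ of dyadic intervals that contains all dyadic ancestors of its members. Its *nodes* are $0$, $1$ and the midpoints of its members. An element $\gamma\in\mathcal Q_s$ consists of a tree and a value in $\mathcal Z$ at each nonzero node. Let $z=z_\gamma$ be the piecewise affine interpolant of these values, with $z(0)=0$, and put

$$k(\gamma):=3m\log\Big(3+\frac{2|z(1)|}s\Big)+3m\sum_{[a,b]\in\mathcal T}\log\Big(3+\frac2s\Big|z\Big(\frac{a+b}2\Big)-\frac{z(a)+z(b)}2\Big|\Big).$$

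Fix a tree with $n$ members and sum $e^{-k(\gamma)}$ over the nodal values, beginning with the smallest intervals. By (3), the result is at most $4^{-n-1}$. The number of such trees is the Catalan number $\mathrm{Cat}_n$, and $\sum_n\mathrm{Cat}_n4^{-n}=2$. Thus $\sum_\gamma e^{-k(\gamma)}\le1$.

Given $w$, let $\mathcal T$ consist of the intervals $I$ such that $\beta_{I'}>s$ for every dyadic $I'\supset I$. This tree is finite by Lemma 4. At each nonzero node, choose a value in $\mathcal Z$ within distance $s$ of $w$. Two consecutive nodes bound a dyadic interval with $\beta_I\le s$, so $\|w-z\|_\infty\le2s$. Moreover $|z(1)|\le1+s$, and the midpoint difference on $I\in\mathcal T$ has norm at most $\beta_I+2s$. This proves (2). □

## 3 Minimax Optimal Control Problems

We now introduce the problems of [1] and prove the deterministic estimates that relate them.

### 3.1 Uncertain Minimax Optimal Control Problem

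Let $U\subset\mathbb R^m$ be nonempty, compact and convex, and contained in the ball of radius $M_U>0$ about the origin. Let $\mathcal U\subset L^2([0,T];\mathbb R^m)$ be the set of controls with values in $U$. The state $y_u(t,\omega)\in\mathbb R^r$ solves

$$\dot y=A(t,\omega)y+B(t,\omega)u(t)+C(t,\omega),\qquad y(0,\omega)=x+\phi(\omega).$$

With $F(u,\omega):=\max_{t\in[0,T]}f(y_u(t,\omega),\omega)$ and $J(u):=\mathbb E^{\mathbb P}F(u,\cdot)$, the problem is

$$V:=\min_{u\in\mathcal U}J(u).\tag{$P$}$$

The following two assumptions are those of [1].

**(A.1)** Each $\Psi\in\{A,B,C\}$ is measurable in $\omega$, bounded by a constant $M_\Psi$, and Lipschitz in $t$ with a finite measurable constant $L_\Psi(\omega)$. The map $\phi$ is measurable and bounded by $M_\phi$.

**(A.2)** The cost $f(y,\omega)$ is measurable in $\omega$, and convex and $C^1$ in $y$. There is $C_f\in L^1(\Omega)$ with $|\nabla_yf(y,\omega)|\le C_f(\omega)(1+|y|)$, and $f(\bar x,\cdot)\in L^1(\Omega)$ for some $\bar x$.

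Write $\operatorname{Var}$ for total variation on $[0,T]$, and define the finite measurable functions

$$\Gamma(\omega):=1+\operatorname{Var}A(\cdot,\omega)+\operatorname{Var}B(\cdot,\omega)+\operatorname{Var}C(\cdot,\omega),\qquad\Lambda:=C_f\,\Gamma.$$

To obtain rates we add one assumption.

**(A.3)** $\Lambda\in L^p(\Omega)$ for some $p\in(1,\infty]$.

*Remark 6* We have $\Gamma\le1+T(L_A+L_B+L_C)$. Hence, if the $L_\Psi$ are bounded, and in particular if the coefficients do not depend on time, (A.3) only asks that $C_f\in L^p(\Omega)$.

From now on (A.1) and (A.2) are in force. The letter $c$ denotes constants that depend only on $T$, $M_A$, $M_B$, $M_C$, $M_U$ and $|x|+M_\phi$. In particular they do not depend on $m$, $r$, $M$, $N$ or $p$. Let $\mathcal B$ be the open ball of radius $\sqrt TM_U+1$ about the origin in $L^2$, and set

$$w_u(t):=\frac1{TM_U}\int_0^{Tt}u(s)\,\mathrm ds\quad(0\le t\le1),\qquad d(u,v):=\|w_u-w_v\|_\infty.$$

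For $u,v\in\mathcal U$ we have $w_u\in\mathcal W$ and $d(u,v)\le2$.

**Lemma 7** *The function $F$ is convex in $u\in\mathcal B$ and integrable in $\omega$. For all $u,v\in\mathcal B$,*

$$|F(u,\omega)-F(v,\omega)|\le c\,C_f(\omega)\min\{\|u-v\|_{L^2},\ \Gamma(\omega)d(u,v)\}.\tag{4}$$

*Proof* The state is affine in $u$, so $F$ is convex in $u$. It is measurable in $\omega$, since the maximum equals a supremum over rational times. By Grönwall's lemma, all states lie in a ball of radius $c$, on which $f(\cdot,\omega)$ is $cC_f(\omega)$-Lipschitz. Together with (A.2), this gives integrability.

Grönwall's lemma also yields

$$\|y_u-y_v\|_\infty\le e^{TM_A}\max_t\Big|\int_0^tB(u-v)\,\mathrm ds\Big|.$$

The last integral is at most $M_B\sqrt T\|u-v\|_{L^2}$. After an integration by parts, it is also at most $(M_B+\operatorname{Var}B)TM_U\,d(u,v)$. □

### 3.2 Sample Average and Discrete Time Approximations

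For $N\in\mathbb N$, let $h=T/N$ and $t_n=nh$. Let $\mathcal U^h$ be the set of controls in $\mathcal U$ that take a constant value $u^n$ on each $[t_n,t_{n+1})$. The Euler states are

$$y_u^0=x+\phi(\omega),\qquad y_u^{n+1}=y_u^n+h\big(A(t_n,\omega)y_u^n+B(t_n,\omega)u^n+C(t_n,\omega)\big).$$

With $F^h(u,\omega):=\max_{0\le n\le N}f(y_u^n(\omega),\omega)$ and $J_M^h(u):=\mathbb E_MF^h(u,\cdot)$, the approximate problem is

$$V_M^h:=\min_{u\in\mathcal U^h}J_M^h(u).\tag{$P_M^h$}$$

We also allow $N=\infty$, with $h=0$, $\mathcal U^0:=\mathcal U$ and $F^0:=F$. This is the sample average problem in continuous time, and we write $J_M:=J_M^0$. All these minima are attained, because the functionals are convex and continuous and the feasible sets are weakly compact.

**Lemma 8** *For every $u\in\mathcal U^h$,*

$$|F^h(u,\omega)-F(u,\omega)|\le c\,C_f(\omega)\min\{1,\Gamma(\omega)/N\}.\tag{5}$$

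*Moreover,*

$$0\le\min_{\mathcal U^h}J-V\le c\,\mathbb E^{\mathbb P}\big[C_f\min\{1,\Gamma/N\}\big].\tag{6}$$

*Proof* We may assume $N<\infty$. The Euler states are bounded by $c$, and $|\dot y_u|\le c$. Let $e_n:=|y_u(t_n)-y_u^n|$, and let $v_n$ be the sum of the variations of $A$, $B$ and $C$ on $[t_n,t_{n+1}]$. Then

$$e_{n+1}\le(1+hM_A)e_n+ch(h+v_n),$$

so that $e_n\le c\Gamma h$. Every time lies within $h$ of a grid point, and (5) follows.

Let $\bar u$ solve $(P)$, and let $\bar u^h$ be obtained by averaging $\bar u$ on each cell. Since $U$ is closed and convex, $\bar u^h\in\mathcal U^h$. The maps $w_{\bar u}$ and $w_{\bar u^h}$ agree at the multiples of $1/N$, so $d(\bar u,\bar u^h)\le1/N$. Now (4) gives (6). □

## 4 Convergence

We begin with a consequence of the law of large numbers. It extends [1, Theorem 17] to all sequences of step sizes, with no further hypothesis.

**Theorem 9** *Assume (A.1) and (A.2). Almost surely, the following holds for every sequence of step sizes $h_M\to0$ and all $u_M\in\mathcal U^{h_M}$ with $J_M^{h_M}(u_M)-V_M^{h_M}\to0$. We have $V_M^{h_M}\to V$ and $J(u_M)\to V$. The sequence $\{u_M\}$ has weak accumulation points in $L^2$, and all of them solve $(P)$.*

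*Proof* Let $Y_k:=C_f\min\{1,\Gamma/k\}$. By dominated convergence, $\mathbb E^{\mathbb P}Y_k\to0$. By the Arzelà–Ascoli theorem, $(\mathcal U,d)$ has a finite $1/k$-net for every $k$. Almost surely, the strong law of large numbers holds for all $Y_k$ and for all $F(v,\cdot)$ with $v$ in one of these nets. On that event, (4) and (5) give

$$\limsup_{M\to\infty}\ \sup_{u\in\mathcal U^{h_M}}|J_M^{h_M}(u)-J(u)|\le c\,\mathbb E^{\mathbb P}Y_k\qquad\text{for every }k.$$

The left side is therefore zero, and the two limits follow from (6). The last assertion holds because $\mathcal U$ is weakly compact and $J$ is weakly lower semicontinuous. □

We turn to rates. Let $\theta$, $\kappa$ and $\rho$ be as in (1), and put

$$s_l:=2^{-l},\qquad l_*:=\lceil\log_2^+(M/m)\rceil.$$

The next lemma adds up the cost of encoding one control at all the scales $s_1,\dots,s_{l_*}$.

**Lemma 10** *For every $u\in\mathcal U^h$,*

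$$\sum_{l=1}^{l_*}s_l\Big(\sum_{j\ge0}E_j(w_u,s_l)\Big)^\theta\le c_0\sqrt\kappa.$$

*Proof* Write $E_{jl}:=E_j(w_u,s_l)$. By Lemma 4, $E_{jl}=0$ unless $l>j$. For $\beta>0$, each interval $[2^{-i-1}\beta,2^{-i}\beta)$ contains at most one $s_l$, so

$$\sum_{l:\ s_l<\beta}s_l\log\Big(7+\frac{2\beta}{s_l}\Big)\le\beta\sum_{i\ge0}2^{-i}\log(7+2^{i+2})\le c_0\beta.$$

Hence $\sum_ls_lE_{jl}\le c_0b_j$. By subadditivity of $t\mapsto t^\theta$ and Hölder's inequality, the sum in the statement is at most

$$\sum_{j<l_*}\sum_{l>j}s_lE_{jl}^\theta\le\sum_{j<l_*}\Big(\sum_{l>j}s_l\Big)^{1/p}(c_0b_j)^\theta\le c_0\sum_{j<l_*}2^{-j/p}b_j^\theta.$$

Distinguishing the cases $b_j\le2^{-j/2}$ and $b_j>2^{-j/2}$, we find

$$2^{-j/p}b_j^\theta\le2^{-j/2}+2^{-j/(2p)}b_j.$$

It remains to show that $\Sigma:=\sum_{j<l_*}2^{-j/(2p)}b_j\le c_0\sqrt\kappa$.

By Lemma 4 and the Cauchy–Schwarz inequality, $\Sigma\le2\sqrt{l_*}$, and $l_*\le1+\log_2^+(M/m)$. If $p<\infty$, then $\sum_j2^{-j/p}\le2p$, so also $\Sigma\le2\sqrt{2p}$. If $N<\infty$, then $w_u$ is affine on all but at most $N$ intervals of $\mathcal D_j$, whence $b_j\le N2^{-j}$. Treating the indices with $2^j\le N$ and $2^j>N$ separately, we get $\Sigma\le2\sqrt{1+\log_2N}+2$. These three bounds prove the lemma. □

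The following one-sided inequality takes the place of a uniform law of large numbers.

**Proposition 11** *Let $D:\mathcal U^h\times\Omega\to[0,\infty)$ be measurable in $\omega$, with $D(u^*,\cdot)=0$ for some $u^*\in\mathcal U^h$. Suppose that*

$$|D(u,\omega)-D(v,\omega)|\le G(\omega)\,d(u,v)$$

*for a nonnegative $G\in L^p(\Omega)$, $p\in(1,\infty]$. Then there is a function $\xi\ge0$ of the sample, with $\mathbf Ee^\xi\le2$, such that almost surely, for all $u\in\mathcal U^h$,*

$$\mathbb E^{\mathbb P}D(u,\cdot)\le12\,\mathbb E_MD(u,\cdot)+c_0\|G\|_p\Big[\Big(\frac mM\Big)^\theta\sqrt\kappa+\frac\xi{M^\theta}\Big].\tag{7}$$

*Proof* We may assume $\|G\|_p>0$. Put $\Delta_u:=D(u,\cdot)/G$, with $\Delta_u:=0$ where $G=0$. Then $D(u,\cdot)=G\Delta_u$, $0\le\Delta_u\le2$ and $|\Delta_u-\Delta_v|\le d(u,v)$.

*Step 1: a countable family.* Consider the pairs $(l,\gamma)$, with $1\le l\le l_*$ and $\gamma\in\mathcal Q_{s_l}$, for which some $v\in\mathcal U^h$ satisfies $\|w_v-z_\gamma\|_\infty\le2s_l$. For each pair, fix one such $v$ independently of the sample, and define

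$$X_{l\gamma}:=G\,\mathbf 1\{\Delta_v>8s_l\},\qquad k_{l\gamma}:=k(\gamma)+l,\qquad R_{l\gamma}:=\|G\|_p(M/k_{l\gamma})^{1/p}.$$

We drop the indices when a single pair is considered. Since $1-e^{-t}\ge\frac12\min\{t,1\}$ for $t\ge0$,

$$\mathbb E^{\mathbb P}e^{-X/R}\le\exp\Big(-\frac1{2R}\mathbb E^{\mathbb P}\min\{X,R\}\Big).$$

By independence, the variable

$$Y_{l\gamma}:=\exp\Big(\frac MR\Big[\frac12\mathbb E^{\mathbb P}\min\{X,R\}-\mathbb E_MX\Big]\Big)$$

has expectation at most one. Define $\xi$ by $e^\xi:=1+\sum_{l,\gamma}e^{-k_{l\gamma}}Y_{l\gamma}$. Lemma 5 gives $\mathbf Ee^\xi\le2$. For every pair, $\log Y\le k+\xi$, that is,

$$\mathbb E^{\mathbb P}\min\{X,R\}\le2\,\mathbb E_MX+2R(k+\xi)/M.$$

If $p<\infty$, then $\mathbb E^{\mathbb P}(X-R)_+\le\|G\|_p^pR^{1-p}=\|G\|_p(k/M)^\theta$. If $p=\infty$, this expectation is zero. Using $k\ge1$, we obtain for all pairs at once

$$\mathbb E^{\mathbb P}X_{l\gamma}\le2\,\mathbb E_MX_{l\gamma}+\|G\|_pM^{-\theta}\big(3k_{l\gamma}^\theta+2\xi\big).\tag{8}$$

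*Step 2: summation over the scales.* Fix $u\in\mathcal U^h$. For each $l$, take the $\gamma$ that Lemma 5 associates with $w_u$ and $s_l$, and write $X_l$ and $k_l$ for the corresponding objects. The control $v$ fixed for this pair satisfies $d(u,v)\le4s_l$. Hence

$$G\,\mathbf 1\{\Delta_u>12s_l\}\le X_l\le G\,\mathbf 1\{\Delta_u>4s_l\}.$$

For $a\in[0,2]$, summing geometric series shows that

$$a\le12s_{l_*}+12\sum_{l=1}^{l_*}s_l\mathbf 1\{a>12s_l\},\qquad\sum_{l=1}^{l_*}s_l\mathbf 1\{a>4s_l\}\le\frac a2.$$

Consequently $D(u,\cdot)\le12s_{l_*}G+12\sum_ls_lX_l$ and $\sum_ls_lX_l\le\frac12D(u,\cdot)$. Combining these inequalities with (8),

$$\mathbb E^{\mathbb P}D(u,\cdot)\le12\,\mathbb E_MD(u,\cdot)+12\|G\|_p\Big[s_{l_*}+M^{-\theta}\Big(3\sum_{l=1}^{l_*}s_lk_l^\theta+2\xi\Big)\Big].$$

Here $s_{l_*}\le\min\{1,m/M\}\le(m/M)^\theta$. By (2), $k_l\le c_0m\big(l+\sum_jE_j(w_u,s_l)\big)$. Lemma 10 then gives $\sum_ls_lk_l^\theta\le c_0m^\theta\sqrt\kappa$, and (7) follows. □

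We can now prove the main estimate. It covers inexact solutions of the discrete problem as well.

**Theorem 12** *Assume (A.1)–(A.3), and let $M\in\mathbb N$ and $N\in\mathbb N\cup\{\infty\}$. There is a random variable $Z\ge0$ with*

$$\mathbf EZ\le c\,\|\Lambda\|_p\,\rho$$

*such that, almost surely,*

$$J(u)-V\le12\big(J_M^h(u)-V_M^h\big)+Z\qquad\text{for all }u\in\mathcal U^h.\tag{9}$$

*In particular, every minimizer of $(P_M^h)$ is $Z$-optimal for $(P)$. If $p=\infty$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$Z\le c\,\|\Lambda\|_\infty\Big(\rho+\sqrt{\log(4/\delta)/M}\Big).$$

*Proof* Let $u^*$ minimize $J$ over $\mathcal U^h$. Take $g$ from Theorem 1, discard the exceptional null set, and put $\bar g:=\mathbb E^{\mathbb P}g$. Applying (4) to the subgradient inequality at $u^*$ in an arbitrary direction, we get

$$\|g(\omega)\|_{L^2}\le c\Lambda(\omega),\qquad|\langle g(\omega),u-v\rangle|\le c\Lambda(\omega)d(u,v).$$

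Therefore the nonnegative function

$$D(u,\omega):=F(u,\omega)-F(u^*,\omega)-\langle g(\omega),u-u^*\rangle$$

satisfies the hypotheses of Proposition 11 with $G=c\Lambda$. Let $Z_1$ be the last term in (7). Since $\langle\bar g,u-u^*\rangle\ge0$ on $\mathcal U^h$,

$$\begin{aligned}J(u)-J(u^*)&=\mathbb E^{\mathbb P}D(u,\cdot)+\langle\bar g,u-u^*\rangle\\&\le12\,\mathbb E_MD(u,\cdot)+12\langle\bar g,u-u^*\rangle+Z_1\\&=12\big(J_M(u)-J_M(u^*)\big)+12\langle\bar g-\mathbb E_Mg,u-u^*\rangle+Z_1.\end{aligned}$$

By Lemma 8,

$$J_M(u)-J_M(u^*)\le J_M^h(u)-V_M^h+\frac cN\mathbb E_M\Lambda,\qquad J(u^*)-V\le\frac cN\|\Lambda\|_1.$$

Also, $J(u)-V\le c\|\Lambda\|_p$ for all $u\in\mathcal U$ by (4). Thus (9) holds with

$$Z:=\min\Big\{c\|\Lambda\|_p,\ \ \frac cN\big(\|\Lambda\|_1+\mathbb E_M\Lambda\big)+c\,\|\mathbb E_Mg-\bar g\|_{L^2}+Z_1\Big\}.$$

The bound on $\mathbf EZ$ follows from Lemma 2, from $\mathbf E\xi\le\log2$, and from $M^{-\theta}\le(m/M)^\theta\sqrt\kappa$.

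Let $p=\infty$. By Markov's inequality, $\xi\le\log(4/\delta)$ with probability at least $1-\delta/2$. Changing one scenario changes $\|\mathbb E_Mg-\bar g\|_{L^2}$ by at most $c\|\Lambda\|_\infty/M$. By the bounded differences inequality, this norm exceeds its mean by more than $c\|\Lambda\|_\infty\sqrt{\log(2/\delta)/M}$ with probability at most $\delta/2$. Finally, use $\min\{1,\xi/M\}\le\sqrt{\xi/M}$. □

For the optimal values, the dimension plays no role.

**Corollary 13** *Assume (A.1)–(A.3) and $f(0,\cdot)\in L^p(\Omega)$. Then*

$$\mathbf E|V_M^h-V|\le\frac cN\|\Lambda\|_p+c\big(\|\Lambda\|_p+\|f(0,\cdot)\|_p\big)M^{-\min\{1/2,\theta\}}.$$

*Proof* In the notation of the previous proof, the subgradient inequality gives

$$J_M(u^*)-c\|\mathbb E_Mg-\bar g\|_{L^2}\le\min_{\mathcal U^h}J_M\le J_M(u^*).$$

Apply Lemma 2 to $g$ and to $F(u^*,\cdot)$, which is bounded by $|f(0,\cdot)|+cC_f$. Then use Lemma 8. □

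## 5 Lower Bounds

We show that Theorem 12 has the right order in all its parameters simultaneously. A problem is called *normalized* if it satisfies (A.1) and (A.2) with $T=1$, $x=0$, $\phi=0$ and $M_A=M_B=M_C=M_U=1$. Its state dimension is arbitrary. In all the examples $\Omega$ is finite and $A=0$. We estimate the expected error of the best discrete minimizer,

$$\mathcal E:=\mathbf E\inf\{J(u)-V:\ u\text{ solves }(P_M^h)\}.$$

### 5.1 Two Simple Examples

In this subsection $r=1$. The set $U$ is a segment of the first coordinate axis of $\mathbb R^m$, and we treat $u$ as a scalar.

**Lemma 14** *There is a normalized problem with $\Lambda\le2$ such that $\mathcal E\ge1/(16N)$ for all $M,N\in\mathbb N$.*

*Proof* Take $U=[0,1]$, $f(y,\omega)=y$ and two equally likely scenarios,

$$\dot y=u-(1-t)\quad(\omega=1),\qquad\dot y=(1-u)/2\quad(\omega=2).$$

Let $a:=\int_0^1u\,\mathrm dt$. Then $F(u,1)\ge(a-\frac12)_+$ and $F(u,2)=(1-a)/2$, so

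$$J(u)\ge\tfrac18+\tfrac14\big|a-\tfrac12\big|.$$

The control $u(t)=1-t$ shows that $V=\frac18$.

Every step control has $F^h(u,1)\ge0$ and $F^h(u,2)=(1-a)/2$. The control $u^n=1-t_n$ has $F^h(u,1)=0$ and $a=(1+h)/2$. With probability at least $\frac12$ the sample contains the second scenario. In that case every discrete minimizer has $a\ge(1+h)/2$, and hence $J(u)-V\ge h/8$. □

**Lemma 15** *Given $M$ and $p$, there are two normalized problems with $\|\Lambda\|_p\le\frac32$ such that, for every $N\in\mathbb N\cup\{\infty\}$, the first has $\mathcal E\ge\frac3{32}M^{-1/2}$ and the second has $\mathcal E\ge\frac14M^{-\theta}$.*

*Proof* Let $\zeta$ be a random variable with mean $\mu>0$. Take $U=[-1,1]$, $\dot y=1+\operatorname{sign}(\zeta)u$ and $f=|\zeta|y$. Then $\Lambda=|\zeta|$. The state is nondecreasing, so $F$ and $F^h$ both equal $|\zeta|+\zeta\int_0^1u\,\mathrm dt$. If $\mathbb E_M\zeta<0$, the only discrete minimizer is $u\equiv1$, whose error is $2\mu$.

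For the first problem, let $\zeta=\mu+\sigma$, where $\sigma$ is a uniform random sign and $\mu=1/(2\sqrt M)$. The variable $\mathbb E_M\sigma$ is symmetric, with second moment $1/M$ and fourth moment at most $3/M^2$. The Paley–Zygmund inequality gives $\mathbf P(\mathbb E_M\sigma<-\mu)\ge3/32$.

For the second, let $\Omega_0$ be an event of probability $q=1/(2M)$, and let $\zeta=q^{-1/p}(\mathbf 1_{\Omega_0}-q/2)$. Then $\mu=q^\theta/2$. With probability at least $\frac12$ the sample misses $\Omega_0$, and then $\mathbb E_M\zeta<0$. □

### 5.2 A Multiscale Example

Let $m\ge2$, and set

$$K:=\lfloor\kappa\rfloor,\qquad n:=2^{K-1},\qquad q:=\tfrac1{24}\min\{1,m/M\}.$$

By (1), we have $n\le N$, $n\le2^p$ and $nq\le1$. We work on the uniform grid with $\bar N$ cells, where $\bar N:=N$ if $N<\infty$ and $\bar N:=n$ otherwise. Put $\tau:=n\lfloor\bar N/n\rfloor/\bar N\in[\frac12,1]$.

Let $\chi_1:=\mathbf 1_{[0,\tau)}$. Let $\chi_2,\dots,\chi_n$ be the Haar functions of the dyadic subintervals of $[0,\tau)$ of generations $0,\dots,K-2$, listed by generation. Each of them equals $1$ on the left half of its interval, $-1$ on the right half and $0$ elsewhere. The $\chi_k$ are orthogonal and constant on the cells of the grid. If $I_k:=\{\chi_k\ne0\}$ and $\ell_k:=|I_k|$, then

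$$\sum_{k=1}^n\mathbf 1_{I_k}=K\,\mathbf 1_{[0,\tau)},\qquad\sum_{k=1}^n\ell_k=K\tau.\tag{10}$$

**Lemma 16** *Let $\mathcal G\subset\{1,\dots,n\}$, and let $v_k$, $k\in\mathcal G$, be unit vectors. There is $\mathcal R\subset\mathcal G$ such that*

$$\Big\|\sum_{k\in\mathcal R}\chi_kv_k\Big\|_\infty\le3\sqrt K,\qquad\sum_{k\in\mathcal R}\ell_k\ge\frac45\sum_{k\in\mathcal G}\ell_k.$$

*Proof* Examine the indices of $\mathcal G$ in increasing order. The sum of the terms already retained is constant on $I_k$. Retain $k$ if this constant has norm at most $2\sqrt K$. The final sum $S$ is then bounded by $2\sqrt K+1\le3\sqrt K$.

Each later interval is contained in $I_k$ or disjoint from it. So if $k$ is rejected, the sum on $I_k$ never changes again. Hence $|S|>2\sqrt K$ on the union $O$ of the rejected intervals. By (10) and orthogonality,

$$\sum_{k\in\mathcal G\setminus\mathcal R}\ell_k\le K|O|\le\frac14\|S\|_{L^2}^2=\frac14\sum_{k\in\mathcal R}\ell_k.\qquad\square$$

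**Proposition 17** *For $m\ge2$ and all $M$, $N$, $p$, there is a normalized problem with $\|\Lambda\|_p\le90$ and $\mathcal E\ge q^\theta\sqrt K/2160$.*

*Proof* Let $U$ be the unit ball of $\mathbb R^m$, and write $u=(u',u_m)$ with $u'\in\mathbb R^{m-1}$.

*Step 1: Lipschitz versions of the Haar functions.* Let $\chi_k^i$ be the value of $\chi_k$ on the cell $[i/\bar N,(i+1)/\bar N)$, and put $\chi_k^{\bar N}:=\chi_k^{\bar N-1}$. Define

$$\tilde\chi_k\Big(\frac{i+s}{\bar N}\Big):=\chi_k^i+(\chi_k^{i+1}-\chi_k^i)(3s^2-2s),\qquad0\le s\le1,\quad 0\le i<\bar N.$$

This function is Lipschitz, with $|\tilde\chi_k|\le\frac53$ and $\operatorname{Var}\tilde\chi_k\le7$. On each cell, both its mean and its value at the left endpoint equal $\chi_k^i$. Set

$$X_k(u):=\int_0^1\tilde\chi_ku'\,\mathrm dt,\qquad X(u):=(X_1(u),\dots,X_n(u)),\qquad z(u):=\int_0^1u_m\,\mathrm dt.$$

For step controls on the grid, $X_k(u)=\int_0^1\chi_ku'\,\mathrm dt$, and Euler's rule computes $X_k(u)$ exactly.

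*Step 2: the scenarios.* Let $\mathcal V$ be a maximal subset of $\{\pm(m-1)^{-1/2}\}^{m-1}$ whose distinct elements have inner products at most $\frac12$. By Hoeffding's inequality, each element has inner product greater than $\frac12$ with at most a fraction $e^{-(m-1)/8}$ of these vertices. By maximality,

$$|\mathcal V|\ge e^{(m-1)/8}\ge2^{m/12}.$$

The space $\Omega$ consists of a point $0$ and of the pairs $(k,S)$ with $1\le k\le n$ and $S\subset\mathcal V$. Each pair has probability $q2^{-|\mathcal V|}$, and $0$ carries the remaining mass. For $\omega=(k,S)$, define

$$a_k:=\frac{\ell_k}{6\sqrt K},\qquad Q_\omega:=\Big\{y\in\mathbb R^{m-1}:\langle y,v\rangle\le\frac{a_k}2\text{ for all }v\in S\Big\},$$

$$\varphi_\omega(y):=\sqrt{a_k^2+\operatorname{dist}(y,Q_\omega)^2}-a_k,\qquad H(u,\omega):=q^{-1/p}\varphi_\omega(X_k(u)).$$

Put $\varphi_0:=0$ and $H(u,0):=0$. Each $\varphi_\omega$ is nonnegative, convex, $C^1$ and $1$-Lipschitz, and vanishes at the origin. For $v\in\mathcal V$,

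$$\varphi_{(k,S)}(a_kv)=0\ \text{ if }v\notin S,\qquad\varphi_{(k,S)}(a_kv)\ge\Big(\frac{\sqrt5}2-1\Big)a_k\ge\frac{a_k}9\ \text{ if }v\in S.\tag{11}$$

*Step 3: a bad control for each sample.* Let $\nu$ be the empirical measure of the sample. Call $k$ *free* if some $v_k\in\mathcal V$ belongs to no set $S$ for which $(k,S)$ occurs in the sample.

The number $M_k$ of sampled pairs with index $k$ has mean $Mq\le m/24$. Thus $2^{M_k}\le|\mathcal V|$ with probability at least $\frac12$. Given the indices, the elements of $\mathcal V$ are missed independently, each with probability $2^{-M_k}$. So $k$ is free with probability at least $\frac12(1-e^{-1})\ge\frac14$.

For each possible $\nu$, fix the vectors $v_k$ for the free indices, and apply Lemma 16 to obtain a set $\mathcal R_\nu$. The step function

$$u'_\nu:=\frac1{6\sqrt K}\sum_{k\in\mathcal R_\nu}\chi_kv_k$$

is bounded by $\frac12$. Its vector of coefficients $X^\nu$ has components $a_kv_k$ for $k\in\mathcal R_\nu$, and $0$ otherwise. Half of the subsets of $\mathcal V$ contain $v_k$. Hence, by (11), every control with $X(u)=X^\nu$ satisfies

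$$\mathbb E_MH(u,\cdot)=0,\qquad\mathbb E^{\mathbb P}H(u,\cdot)\ge\frac{q^\theta}{18}\sum_{k\in\mathcal R_\nu}a_k=:\Theta_\nu.\tag{12}$$

By Lemma 16 and (10),

$$\mathbf E\Theta_\nu\ge\frac{q^\theta}{18}\cdot\frac1{6\sqrt K}\cdot\frac45\cdot\frac{K\tau}4\ge\frac{q^\theta\sqrt K}{1080}.\tag{13}$$

*Step 4: forcing the choice of the minimizer.* Choose numbers $\alpha(\omega)\in(0,\frac12)$, $\omega\in\Omega$, that are linearly independent over $\mathbb Q$. Their means $\alpha_\nu$ under the finitely many possible empirical measures are distinct. Take $\eta>0$ with $\eta|X^\nu-X^{\nu'}|<(\alpha_\nu-\alpha_{\nu'})^2$ whenever $\nu\ne\nu'$, and define the convex Lipschitz function

$$\psi_0(X,z):=\max_\nu\Big\{\eta\sqrt{1+|X-X^\nu|^2}+2\alpha_\nu z-\alpha_\nu^2\Big\}.$$

At $(X^\nu,\alpha_\nu)$, the term indexed by $\nu$ is strictly larger than all the others.

Let $\psi$ be the convolution of $\psi_0$ with a smooth, even probability density of sufficiently small support. Then $\psi$ is smooth, convex and Lipschitz. Near $(X^\nu,\alpha_\nu)$ it equals $\pi(X-X^\nu)+2\alpha_\nu z-\alpha_\nu^2$, where $\pi$ is even and strictly convex. Put

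$$\Phi(X,z,\omega):=\psi(X,z)-2\alpha(\omega)z.$$

The convex function $\mathbb E_M\Phi=\psi-2\alpha_\nu z$ has a local, hence global, minimum at $(X^\nu,\alpha_\nu)$. The segment from this point to any other minimizer consists of minimizers. Since $\pi$ has a strict minimum at $0$, all minimizers have $X=X^\nu$.

*Step 5: the control problem.* The state is $y=(y_0,y_1,y_2)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{n(m-1)+1}$, with

$$\dot y_0=1,\qquad\dot y_1=\tfrac14\tilde\chi_ku',\qquad\dot y_2=\tfrac1{4n}(\tilde\chi_1u',\dots,\tilde\chi_nu',u_m)$$

for $\omega=(k,S)$. For $\omega=0$, the second equation is replaced by $\dot y_1=0$. Thus $|B|\le1$ and $\Gamma\le5$. With $\lambda(\omega):=1+4q^{-1/p}\mathbf 1\{\omega\ne0\}$, define

$$f(y,\omega):=\lambda(\omega)(y_0-1)+q^{-1/p}\varphi_\omega(4y_1)+\epsilon\,\Phi(4ny_2,\omega).$$

Take $\epsilon>0$ so small that the last term is $1$-Lipschitz in $y_2$. Then (A.2) holds with $C_f=2\lambda$. Since $\|\lambda\|_p\le1+4n^{1/p}\le9$, we have $\|\Lambda\|_p\le90$.

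The last two terms of $f$ form a $\lambda(\omega)$-Lipschitz function of $(y_1,y_2)$, and this pair moves with speed at most one. So $f$ is nondecreasing along both the exact and the Euler trajectories, and the maximum is attained at the final time. By Step 1, for $u\in\mathcal U^h$,

$$F^h(u,\omega)=F(u,\omega)=H(u,\omega)+\epsilon\,\Phi(X(u),z(u),\omega).$$

The control $(u'_\nu,\alpha_\nu)$ belongs to $\mathcal U^h$. By (12) and Step 4, it minimizes the sample averages of both terms. Every solution of $(P_M^h)$ must therefore do the same, and so it satisfies $X(u)=X^\nu$.

Let $c'$ bound $|\Phi(X(u),z(u),\omega)|$ on $\mathcal U\times\Omega$. This number does not depend on $\epsilon$. As $H(0,\cdot)=0$, every discrete minimizer satisfies

$$J(u)-V\ge J(u)-J(0)\ge\Theta_\nu-2c'\epsilon.$$

For $\epsilon$ small enough, the result follows from (13). □

### 5.3 Sharpness of the Error Estimate

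**Theorem 18** *There is an absolute constant $c_*>0$ with the following property. For all $m,M\in\mathbb N$, $N\in\mathbb N\cup\{\infty\}$ and $p\in(1,\infty]$, there is a normalized problem with controls in $\mathbb R^m$, finite $\Omega$ and $\|\Lambda\|_p\le1$, such that*

$$\mathbf E\inf\{J(u)-V:\ u\text{ solves }(P_M^h)\}\ge c_*\,\rho.$$

*Proof* Multiplying $f$ by a positive number multiplies $\Lambda$ and $\mathcal E$ by that number. So it suffices to bound $\|\Lambda\|_p$ by an absolute constant. One of the three quantities

$$\frac1N,\qquad\frac1{\sqrt M},\qquad\min\Big\{1,\Big(\frac mM\Big)^\theta\sqrt\kappa\Big\}$$

is at least $\rho/3$. Lemmas 14 and 15 deal with the first two.

For $m\ge2$, Proposition 17 deals with the third, because $K\ge\kappa/2$ and $q^\theta\ge\frac1{24}\min\{1,m/M\}^\theta$. For $m=1$, the third quantity is at most $2M^{-\theta}$ if $p\le4$. If $p>4$, it is at most $M^{-3/4}\sqrt{1+\log_2M}\le2M^{-1/2}$. In both cases Lemma 15 applies. □

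**Corollary 19** *Consider the normalized problems with controls in $\mathbb R^m$ and $\|\Lambda\|_\infty\le1$. For $\varepsilon\in(0,\frac12]$, put*

$$M_\varepsilon:=\frac1{\varepsilon^2}+\frac m\varepsilon\sqrt{\log_2(1/\varepsilon)}.$$

1. *If $N\ge1/\varepsilon$ and $M\ge M_\varepsilon$, then in each of these problems every measurable selection of discrete minimizers has expected error at most $c_0\varepsilon$.*
2. *If in each of these problems some selection has expected error at most $c_*\varepsilon$, then $N\ge1/\varepsilon$ and $M\ge M_\varepsilon/2$.*

*Proof* The function $t\mapsto t^{-1}\sqrt{1+\log_2t}$ decreases on $[1,\infty)$. Hence the conditions in the first statement give $\rho\le4\varepsilon$, and Theorem 12 applies.

In the second statement, Theorem 18 gives $\rho\le\varepsilon$. Thus $N\ge1/\varepsilon$, $M\ge\varepsilon^{-2}$ and $M/m\ge\sqrt\kappa/\varepsilon\ge1/\varepsilon$. It follows that $\kappa\ge\log_2(1/\varepsilon)$, and therefore $M\ge m\varepsilon^{-1}\sqrt{\log_2(1/\varepsilon)}$. □

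*Remark 20* Theorem 18 concerns the scheme $(P_M^h)$ and not every possible method. For bounded Lipschitz constants, adding a suitable strongly convex penalty is known to give a sampling error independent of the dimension [14].

The state dimension in Proposition 17 grows with $m$ and $K$. The coefficients there have uniformly bounded variation, but their Lipschitz constants in time are not uniformly bounded, which (A.1) allows. With $K=1$, the same construction has coefficients independent of time and gives the lower bound without the factor $\sqrt\kappa$. For each fixed finite $p$, the order $\rho$ is therefore sharp even when the $L_\Psi$ are bounded by one. We do not decide whether the factor $\sqrt\kappa$ is needed in that smaller class when $p=\infty$.
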